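# Resolution Limit of the Spectral Power Law for Bipartite Networks with Degree Exponents between 2 and 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacency matrix of a bipartite scale free network is studied in the limit of infinite size, at any finite mean degree and with both degree exponents in $(2,3)$. Nagao obtained a power law for its spectral density by the replica method, in the limit of large mean degree. This law is proved to hold as $\mu\to\infty$, with the same amplitude, on intervals $[\mu,\mu+h]$ as short as $h=\exp(-\theta'\mu^2)$, for every $\theta'<\theta$. Here $e^{-\theta}$ is the larger, over the two species, of the probability that a branch of the network is finite. A construction with finite components shows that the law fails for every $\theta'>\theta$. If there are no nodes of degree one, the tail of the spectral measure is absolutely continuous and the law holds pointwise.

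## 1. Introduction

Many real networks have a degree distribution with a power law tail, and the exponent $\lambda$ often lies between 2 and 3 [1]. The spectral density of the adjacency matrix is then expected to decay as $\mu^{1-2\lambda}$. Dorogovtsev et al. found this relation for tree-like networks [2]. Rodgers et al. [3] derived it for the static model of Goh, Kahng and Kim [4].

Nagao extended the static model to two species of nodes, A and B, with exponents $\lambda_A$ and $\lambda_B$ [5]. His replica calculation gives the tail of the density as a sum of two explicit powers, so that the leading exponent is $2\min(\lambda_A,\lambda_B)-1$. It requires the mean degree $p$ to tend to infinity, and finite $p$ is treated only by an effective medium approximation.

Rigorous results at finite mean degree are of two kinds. Those of the first kind match large eigenvalues with square roots of large degrees [6, 7, 8], and do not describe very short intervals of the spectrum. Those of the second kind concern the type of the limiting spectral measure. Finite subgraphs give it atoms [9, 10], but it can also have a continuous part [11] and an absolutely continuous part [12]. Recently Bordiga, Cipolloni and Salvi obtained an absolutely continuous part for all supercritical Galton–Watson trees with finite offspring mean [13]. Their hypothesis corresponds to $\lambda>3$, and their theorem gives positivity of the density but not its size.

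In this paper we determine how far Nagao's formula can be improved when $2<\lambda_A,\lambda_B<3$. The limit $p\to\infty$ can be dropped. The formula then holds in total variation on intervals whose length is exponentially small in $\mu^2$, and we find the exact exponential rate at which it breaks down. Networks with one species are included as a special case. The infinite size limit is always taken first, and the validity of the formula is not examined when an exponent is 3 or larger.

Several of our tools are borrowed. We replace complex resolvents by real Cauchy variables, following Lloyd [14] and Miller and Derrida [15]. We lower the imaginary part of the spectral parameter continuously, as in proofs of local semicircle laws [16]. Möbius maps and Fourier decay are combined in [13], although the decay there has a different source. The approximation of a graph by disjoint stars is used in [6, 8, 17]. The new step is a closed system of estimates in which the fluctuating degrees of hubs supply the smoothing usually provided by a continuous random potential.

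The paper is organised as follows. In §2 we define the networks and the constant $\theta$. In §3 we prove the power law on short intervals, using estimates established in Appendices A, B and C. In §4 we show that $\theta$ cannot be increased.

## 2. Bipartite Networks with Finite Mean Degree

Let $s\in\{A,B\}$ be a species and $\bar s$ the other one. We consider degree distributions $P_s$ on the nonnegative integers with

$$P_s(d)\sim K_s d^{-\lambda_s}\quad(d\to\infty),\qquad K_s>0,\quad 2<\lambda_s<3.\tag{2.1}$$

Writing $m_s$ for the mean of $P_s$, we put

$$r_s=\frac{m_{\bar s}}{m_A+m_B},\qquad \hat P_s(d)=\frac{(d+1)P_s(d+1)}{m_s}.$$

A *branch* of species $s$ is a random tree whose root has $D_s$ children, where $D_s$ has law $\hat P_s$. The children are the roots of independent branches of species $\bar s$. The tree $\mathcal T$ has a root $o$, which is of species $s$ with probability $r_s$. Its degree then has law $P_s$, and its neighbours are the roots of independent branches of species $\bar s$. We write $d_v$ for the degree of a node $v$.

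The tree $\mathcal T$ is the local limit of the bipartite configuration model, and is therefore unimodular. We use the following standard facts, which are collected in [10, §§1–2].

* The adjacency operators of $\mathcal T$ and of its branches are almost surely essentially self-adjoint. We write $\mathcal A$ for that of $\mathcal T$, and $\nu_o$ for its spectral measure at $o$.
* The resolvent at the root of such a tree is $1/(z-\sum_i g_i(z))$, where $g_i(z)$ are the resolvents at the roots of the attached branches.
* The mass transport identity $\mathbb E\sum_v H(\mathcal T,o,v)=\mathbb E\sum_v H(\mathcal T,v,o)$ holds for nonnegative measurable isomorphism-invariant $H$.
* If finite graphs converge locally to $\mathcal T$, their eigenvalue distribution functions converge uniformly to that of $\rho=\mathbb E\nu_o$.

We shall compare the measure $\rho$ with the function

$$\rho_0(\mu)=2r_AK_A\mu^{1-2\lambda_A}+2r_BK_B\mu^{1-2\lambda_B}.\tag{2.2}$$

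Let $q_s$ be the probability that a branch of species $s$ is finite, and define

$$q=\max(q_A,q_B),\qquad \theta=-\ln q.\tag{2.3}$$

Since $\mathbb ED_s=\infty$, we have $q<1$. Moreover $q=0$, that is $\theta=\infty$, exactly when $P_A(1)=P_B(1)=0$.

The static model of [5] has $N$ nodes of species A and $M=N/c$ nodes of species B, with $c\ge1$. A pair $(j,k)$ is drawn $pN$ times with probability proportional to $j^{-\alpha}k^{-\beta}$, and all the pairs drawn are joined. By the local convergence theorem for inhomogeneous random graphs [18, Chapter 3], its limit is $\mathcal T$ with mixed Poisson degrees. The Poisson parameters are $p(1-\alpha)y^{-\alpha}$ and $pc(1-\beta)y^{-\beta}$, with $y$ uniform on $(0,1)$.

For $1/2<\alpha,\beta<1$ and any $p>0$, condition (2.1) thus holds with

$$\lambda_A=1+\frac1\alpha,\quad \lambda_B=1+\frac1\beta,\quad K_A=\frac{\{p(1-\alpha)\}^{1/\alpha}}{\alpha},\quad K_B=\frac{\{pc(1-\beta)\}^{1/\beta}}{\beta}.$$

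As $r_A=c/(1+c)$, the function (2.2) is exactly Nagao's asymptotic density. The pair $(q_A,q_B)$ is the smallest nonnegative solution of

$$\begin{aligned}q_A&=(1-\alpha)\int_0^1y^{-\alpha}\exp\{-p(1-\alpha)y^{-\alpha}(1-q_B)\}\,dy,\\ q_B&=(1-\beta)\int_0^1y^{-\beta}\exp\{-pc(1-\beta)y^{-\beta}(1-q_A)\}\,dy,\end{aligned}\tag{2.4}$$

so that $0<\theta<\infty$ in this model.

## 3. Spectral Density on Short Intervals

Below, $J$ is a Borel set and $|J|$ is its Lebesgue measure.

**Theorem 1.** *Assume (2.1) and let $0<\theta'<\theta$. Then, as $\mu\to\infty$,*

$$\sup_{J\subset[\mu,\mu+h]}\frac{\big|\rho(J)-|J|\rho_0(\mu)\big|}{h\rho_0(\mu)}\longrightarrow0\tag{3.1}$$

*uniformly for $e^{-\theta'\mu^2}\le h\le1$.*

*If $q=0$, the convergence is uniform for $0<h\le1$. In that case $\rho$ is absolutely continuous on a half-line $[\mu_0,\infty)$, with a density asymptotic to $\rho_0(\mu)$.*

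We set

$$x=\mu^2,\qquad \kappa=\frac1{20}\min_s\min(\lambda_s-2,\,3-\lambda_s),\qquad \delta=x^{-\kappa}.$$

If $q>0$, we fix $\theta_1\in(\theta',\theta)$ and $\epsilon\in(0,1/10)$ such that

$$(q+2\epsilon)^{1-4\epsilon}<e^{-\theta_1},\tag{3.2}$$

and call $\eta$ *admissible* if $e^{-\theta_1x}\le\eta\le\mu\delta^3$. If $q=0$, we take $\theta_1=1$ and $\epsilon=1/20$, and call every $\eta\in(0,\mu\delta^3]$ admissible. Positive constants $C$ and $c_0$ may change from line to line but do not depend on $\mu$, $\eta$ or $h$. We always assume that $\mu$ is large.

Let us first make the resolvent recursion real. For $\operatorname{Im}\zeta<0$, the Cauchy law with parameter $\zeta$ has density $|\operatorname{Im}\zeta|/(\pi|y-\zeta|^2)$. The parameters of independent Cauchy variables add. A real Möbius map with positive determinant acts on the variable and on its parameter in the same way.

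Let $g_s$ be the resolvent at the root of a branch of species $s$, evaluated at $\mu+i\eta$. Given the branch, let $U_s$ be a Cauchy variable with parameter $\mu g_s$. Define

$$\Sigma_{s,d}=\sum_{i=1}^dU_{\bar s,i}+\mu\eta\,\xi,$$

where the $U_{\bar s,i}$ come from independent branches and $\xi$ is an independent standard Cauchy variable. Given these branches, $\Sigma_{s,d}$ has parameter $\zeta=\mu\sum_i g_{\bar s,i}-i\mu\eta$. The resolvent at a root joined to them is $\mu/(x-\zeta)$. Hence

$$U_s\overset{\rm law}{=}\frac{x}{x-\Sigma_{s,D_s}}.\tag{3.3}$$

Let $f_{s,d}$ be the density of $\Sigma_{s,d}$, and put $L_\eta(y)=\eta/\{\pi(y^2+\eta^2)\}$. The imaginary part of the resolvent gives

$$\mathbb E\big[(\nu_o*L_\eta)(\mu)\mid o\text{ has species }s,\ d_o=d\big]=\mu f_{s,d}(x).\tag{3.4}$$

This identity remains true when both sides are restricted to an event determined by the branches. All such densities are continuous, because of the term $\mu\eta\xi$.

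A *cutoff* is a fixed $C^2$ function $\chi\ge0$ which vanishes on $(-\infty,1-4\epsilon]$ and satisfies $|\chi|+|\chi'|+|\chi''|=O(y^{-1-\kappa})$ as $y\to\infty$. We write

$$F_{s,\chi}(y)=\sum_d\chi(d/x)f_{s,d}(y).$$

**Proposition 1.** *The following hold as $\mu\to\infty$.*

*(a) For each cutoff, $\sup_y|F_{s,\chi}(y)-\chi(y/x)|\to0$, uniformly in admissible $\eta$.*

*(b) Fix $\sigma>0$. Suppose that a pair consisting of a branch and its variable $U$ is called exceptional on an event whose probability tends to zero, uniformly in $\eta$. For large $\mu$, admissible $\eta$ and $d\ge\sigma x$, the density of $\Sigma_{s,d}$, restricted to the event that at least $\sigma d$ of its $d$ pairs are exceptional, is at most $e^{-d}$.*

*(c) Let $h\le1$ be admissible. For all $\mu'\in[\mu,\mu+h]$ outside a set of measure $o(h)$, the function $F_{s,\chi}$ formed at $\mu'+i\eta$ satisfies*

$$F_{s,\chi}(y)\ge\chi(y/\mu'^2)-o(1)$$

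*uniformly in $y$ and in $0<\eta\le h$. The errors are uniform in $h$ and $\mu'$.*

This is proved in Appendices A and B. It describes the spectral measure at nodes of degree close to $x$. The next proposition shows that these nodes carry half of the spectral weight.

Fix $\omega\in(0,\epsilon)$ and put $\sigma=\omega^4/900$. A node $v$ is a *hub* if $d_v>\sigma x$, and is *resonant* if $|d_v/x-1|\le\omega$. A neighbour of a hub is *private* if it is not a hub and is adjacent to no other hub. A hub $v$ is *good* if it has at least $(1-\sigma)d_v$ private neighbours, and *bad* otherwise. Define

$$\rho_{\rm res}=\mathbb E[\nu_o;\ o\text{ resonant}],\qquad \rho_{\rm bad}=\mathbb E[d_o\nu_o;\ o\text{ bad}].$$

**Proposition 2.** *There is an absolute constant $C$ such that, for large $\mu$ and all $J\subset[\mu,\mu+1]$,*

$$\Big|\sqrt{\rho(J)}-\sqrt{2\rho_{\rm res}(J)}\Big|\le C\omega\sqrt{\rho(J)}+\frac C\omega\sqrt{\rho_{\rm bad}(J)}.\tag{3.5}$$

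The proof is in Appendix C.

*Proof of Theorem 1.* Put $I=[\mu,\mu+h]$ and $\eta=hx^{-3}$, and abbreviate $\rho_0(\mu)$ to $\rho_0$. This $\eta$ is admissible at every $\mu'\in[\mu-2,\mu+3]$.

For these $\mu'$, the indicator of $|d/x-1|\le\omega$ lies between $\chi_-(d/\mu'^2)$ and $\chi_+(d/\mu'^2)$, for two fixed cutoffs with $\chi_\pm(1)=1$. For resonant degrees, $P_s(d)=(1+O(\omega))K_sx^{-\lambda_s}$. Thus (3.4) and Proposition 1(a) give

$$(\rho_{\rm res}*L_\eta)(\mu')=\big(\tfrac12+O(\omega)\big)\rho_0.\tag{3.6}$$

If $o$ is a hub, the event that a given neighbour is not private depends only on that neighbour's branch, and has probability $o(1)$. Proposition 1(b), with $\sigma/2$ in place of $\sigma$, gives

$$(\rho_{\rm bad}*L_\eta)(\mu')\le\mu'\sum_{d>\sigma x}de^{-d}=o(\rho_0).\tag{3.7}$$

We now remove the smoothing. Let $m$ be either $\rho_{\rm res}$ or $\rho_{\rm bad}$. Its total mass is bounded. By (3.6) and (3.7), each interval of length $\eta$ in $[\mu-2,\mu+3]$ has mass $O(\eta\rho_0)$. At distance $\Delta$ from $\partial I$ we have

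$$|1_I-1_I*L_\eta|\le\frac{C\eta h}{(\eta+\Delta)(h+\Delta)}.$$

We integrate this against $m$, separately over $\Delta\le1$ and $\Delta>1$. Since $\rho_0\ge x^{-5/2}$,

$$\Big|m(I)-\int_Im*L_\eta\Big|\le C\eta\rho_0\ln x+C\eta h=o(h\rho_0).$$

Therefore

$$\rho_{\rm res}(I)=\big(\tfrac12+O(\omega)\big)h\rho_0,\qquad\rho_{\rm bad}(I)=o(h\rho_0).\tag{3.8}$$

By Proposition 1(c), the lower bound in (3.6) persists as $\eta\downarrow0$ for all $\mu'\in I$ outside a set of measure $o(h)$. Almost everywhere, the limit is the density of the absolutely continuous part of $\rho_{\rm res}$. Hence

$$\rho_{\rm res}(J)\ge\tfrac12|J|\rho_0-O(\omega)h\rho_0\qquad(J\subset I).$$

The same bound for $I\setminus J$, together with (3.8), gives the matching upper bound.

For small $\omega$, (3.5) now shows first that $\rho(J)=O(h\rho_0)$, and then that $\rho(J)=|J|\rho_0+O(\omega)h\rho_0$. The constants in $O(\omega)$ do not depend on $\omega$, so (3.1) follows.

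If $q=0$, no lower bound on $h$ has been used. The distribution function of $\rho$ is then Lipschitz on a half-line. Letting $h\downarrow0$ in (3.1) gives the assertion about its derivative. ∎

## 4. Limit of Resolution

The rate $\theta$ cannot be increased, even if only the mass of the whole interval is required.

**Theorem 2.** *Assume (2.1) and $q>0$. As $\mu\to\infty$, the largest atom of $\rho$ in $[\mu,\mu+1]$ has mass*

$$\exp\{-(\theta+o(1))\mu^2\}.$$

*In particular, if $\theta'>\theta$ and $h=e^{-\theta'\mu^2}$, then*

$$\limsup_{\mu\to\infty}\frac{\rho([\mu,\mu+h])}{h\rho_0(\mu)}=\infty.$$

*Proof.* The upper bound on the atoms follows from Theorem 1.

For the lower bound, choose $s$ with $q_{\bar s}=q$. Fix a list of $k$ finite rooted trees, and let $Q$ be the probability that a branch of species $\bar s$ is in the list. We can make $Q$ arbitrarily close to $q$. Let $R$ bound the spectral radii of the listed trees.

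Put $d=\lceil\mu^2\rceil$. With probability $r_sP_s(d)Q^d$, the root has species $s$ and degree $d$, and all its branches are in the list. There are at most $(d+1)^k$ resulting trees up to isomorphism. One of them therefore has probability at least $r_sP_s(d)Q^d(d+1)^{-k}$.

The spectral measure at the root of a tree is symmetric. Thus, for $y>R$, the branches of this tree satisfy

$$\frac1y\le g_i(y)\le\frac y{y^2-R^2},\qquad0\le-g_i'(y)\le\frac1{(y-R)^2}.$$

It follows that $y-\sum_ig_i(y)$ vanishes at a point $\mu_*$ with $d\le\mu_*^2\le d+R^2$. For large $d$ its derivative there is at most 3, so that $\nu_o(\{\mu_*\})\ge1/3$. Consequently $\mu_*\in[\mu,\mu+1]$ and

$$\rho(\{\mu_*\})\ge\tfrac13r_sP_s(d)(d+1)^{-k}Q^d.$$

Letting $\mu\to\infty$ and then $Q\uparrow q$ proves the first assertion. Intervals starting at $\mu_*$ give the second. ∎

Let us evaluate $\theta$ in the static model for large $p$. The probabilities $q_s$ decrease with $p$. By (2.4),

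$$q_A\le e^{-p(1-\alpha)(1-q_B)},\qquad q_B\le e^{-pc(1-\beta)(1-q_A)},$$

so both tend to zero. Restricting the integrals in (2.4) to $y$ near 1 gives lower bounds with matching exponents. Hence

$$\theta\sim p\min\{1-\alpha,\ c(1-\beta)\}\qquad(p\to\infty).$$

The obstruction therefore disappears in the limit considered in [5].

The two species can also play opposite roles. If $\alpha>\beta$ and $p$ is large, then $q=q_A$. The leading power in (2.2) comes from hubs of species A, while the atoms constructed above come from hubs of species B.

## Appendix A

Let $v_s$ be the density of $1/U_s$, and put $b=x^{10\kappa-1}$. In this Appendix we prove Proposition 1(a) and (b), uniformly over those admissible $\eta$ for which both species satisfy

$$\begin{aligned}&\mathbb P(|U_s-1|>\delta)\le\delta,\\ &v_s(y)\le\delta\quad(|y|\le\epsilon),\\ &v_s(y)\ge2b\quad(-2\le y\le-1).\end{aligned}\tag{A.1}$$

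Appendix B shows that every admissible $\eta$ has this property. We omit species indices when no confusion is possible.

By the second condition, the density of $U$ is at most $\delta/u^2$ for $|u|\ge1/\epsilon$. Together with the first condition, this gives

$$\mathbb E\min(|U-1|,R)\le C\delta\ln R\quad(R\ge2),\qquad\mathbb E|U|^{1/2}\le C.\tag{A.2}$$

By the third condition, the density of $U$ is at least $2b$ on $[-1,-1/2]$. We can thus sample $U$ by first *marking* it with probability $b$, and taking it uniform on $[-1,-1/2]$ if it is marked.

**Step 1**

Let $\phi(t)=\mathbb Ee^{itU}$. From (A.2) and the marking we obtain, respectively,

$$|\phi(t)-e^{it}|\le|t|\,\mathbb E\min(|U-1|,2x^2)\le C\sqrt\delta\,|t|\qquad(x^{-2}\le|t|\le1),\tag{A.3}$$

$$|\phi(t)|\le1-b+b\Big|\frac{\sin(t/4)}{t/4}\Big|\le1-c_0b\qquad(|t|\ge1).\tag{A.4}$$

Put $q'=q+\epsilon$ if $q>0$, and $q'=0$ if $q=0$. We claim that

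$$|\phi(t)|\le q'+|t|^{-c_0/\ln x}\qquad\text{for }|t|\ge T:=\exp\{(\ln x)^3\}.\tag{A.5}$$

Prune a branch by retaining only the first $k$ children of each node. For large $k$ the pruned process is supercritical, and its extinction probability decreases to $q_s$ as $k\to\infty$. If $q=0$, that probability is zero for every $k$. We fix $k$ so that, for both species, the process is supercritical with extinction probability $q_*\le q'$.

Let $\Psi$ be the generating function of the number of retained grandchildren of the root. Since $\Psi'(1)>1$, there is $r_0\in(0,1-q_*)$ such that $1-\Psi(1-r)\ge(1+c_0)r$ for $r\le r_0$. Thus $C\ln x$ iterations of $\Psi$ bring $1-b$ below $1-r_0$. On $[q_*,1-r_0]$, convexity gives $\Psi(y)-q_*\le(1-c_0)(y-q_*)$. Therefore

$$\Psi^{\circ n}(1-b)\le q'+x^Ce^{-c_0n}.\tag{A.6}$$

Now iterate (3.3) at the retained nodes for $2n$ generations. Place independent copies of $U$, of the appropriate species, at the discarded children and at the retained nodes of generation $2n$. The left side of (A.6) is the probability that none of the latter is marked.

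Otherwise, take the first marked node of generation $2n$ in lexicographic order, and condition on everything except its uniform value $u$. The value at the root is $\mathcal M(u)$, where $\mathcal M$ is a composition of $2n$ maps

$$u\mapsto\frac1{a_j-u/x},\qquad\text{with matrices}\quad\begin{pmatrix}0&1\\-1/x&a_j\end{pmatrix}.$$

Here $x(1-a_j)$ is the sum, at the $j$-th ancestor, of the term $\mu\eta\xi$ and the values of the children off the path.

Each matrix has determinant $1/x$ and maximal absolute row sum at most $1+|a_j|$. With $\Pi=\prod_j(1+|a_j|)$, we get

$$\mathcal M'(u)\ge x^{-2n}\Pi^{-2}\qquad(|u|\le1).$$

The function $1/\mathcal M'$ is the square of an affine function, so it is monotone on each side of a possible pole of $\mathcal M$. Integration by parts gives

$$\Big|2\int_{-1}^{-1/2}e^{it\mathcal M(u)}du\Big|\le\min\Big(1,\frac{Cx^{2n}\Pi^2}{|t|}\Big)\le C\Big(\frac{x^{2n}}{|t|}\Big)^\kappa\Pi^{2\kappa}.$$

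By (A.2) and Jensen's inequality, $\mathbb E(\sum_{i\le d}|U_i|)^{2\kappa}\le(Cd)^{4\kappa}$. Also $\mathbb ED_s^{4\kappa}<\infty$ and $\mu\eta\le x$. Along a fixed address in $\{1,\dots,k\}^{2n}$, the offspring numbers, the variables $\xi$ and the values off the path are independent. Hence

$$\mathbb E[\Pi^{2\kappa};\ \text{the address is present}]\le C^n.$$

Summing over all addresses, we find

$$|\phi(t)|\le q'+x^Ce^{-c_0n}+C^n(x^{2n}/|t|)^\kappa.$$

Choose $n=\lfloor\ln|t|/(4\ln x)\rfloor$. The last term is at most $|t|^{-\kappa/4}$. For $|t|\ge T$ we have $n\ge(\ln x)^2/5$, so the factor $x^C$ can be absorbed by decreasing $c_0$. This proves (A.5).

**Step 2**

We next show that

$$\int_{|t|\ge1}|\phi(t)|^de^{-\mu\eta|t|}dt\le x^{-2}\qquad\text{for}\quad\begin{cases}d\ge(1-4\epsilon)x,&q>0,\\ d\ge\delta x,&q=0.\end{cases}\tag{A.7}$$

By (A.4), the range $1\le|t|\le T$ contributes at most $2T\exp(-c_0x^{9\kappa})$. For $|t|>T$ we use (A.5). If $q>0$, the contribution is at most $2(q+2\epsilon)^d/(\mu\eta)$, which is exponentially small by (3.2). If $q=0$, it is at most $2\int_T^\infty t^{-2}dt$. This proves (A.7).

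In both cases it follows that

$$\sup_yf_{s,d}(y)\le e^{\theta_1x}\qquad(d\ge\delta x).\tag{A.8}$$

Indeed, for $q>0$ the term $\mu\eta\xi$ gives the bound $1/(\pi\mu\eta)$. For $q=0$, (A.7) and Fourier inversion give the bound 1.

To prove part (b), let $\varepsilon_x=o(1)$ be the probability of an exceptional pair. Split the $d$ pairs into two nearly equal groups. On the event in question, one group has at least $\sigma d/2$ exceptional pairs. For a given group this has probability at most $2^d\varepsilon_x^{\sigma d/2}$.

The sum over the other group, together with $\mu\eta\xi$, is independent of that event and obeys (A.8). The restricted density is thus at most

$$2^{d+1}\varepsilon_x^{\sigma d/2}e^{\theta_1x}\le e^{-d}.$$

**Step 3**

The Fourier transform of $F=F_{s,\chi}$ is

$$\hat F(t)=e^{-\mu\eta|t|}\sum_d\chi(d/x)\phi(t)^d.$$

By (A.7), $\int_{|t|\ge1}|\hat F|=O(1/x)$. For fixed $\tau$, (A.3) and $\mu\eta/x\le\delta^3$ show that

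$$x^{-1}\hat F(\tau/x)\to\hat\chi(\tau)=\int\chi(y)e^{i\tau y}dy.$$

Two summations by parts give $(1-\phi)^2\sum_d\chi(d/x)\phi^d=O(1/x)$. By (A.3), $|1-\phi(t)|\ge|t|/2$ for $1/x\le|t|\le1$. Therefore

$$x^{-1}|\hat F(\tau/x)|\le C\min(1,\tau^{-2})\qquad(|\tau|\le x).$$

By dominated convergence, $x^{-1}\hat F(\cdot/x)\to\hat\chi$ in $L^1(\mathbb R)$ along any sequence of allowed pairs $(\mu,\eta)$ with $\mu\to\infty$. Fourier inversion proves part (a).

## Appendix B

In this Appendix we establish (A.1) for all admissible $\eta$, and then prove Proposition 1(c). From (2.1) and (3.3),

$$\mathbb P(D_s>\sqrt x)\le C\delta^{10},\qquad\mathbb E[D_s;D_s\le x]\le Cx\delta^{20},\tag{B.1}$$

$$v_s(y)=x\sum_d\hat P_s(d)f_{s,d}(x-xy).\tag{B.2}$$

The function $v_s$ is an average of Cauchy densities of width at least $\eta/\mu$. By dominated convergence it is jointly continuous in $y$ and $\eta>0$. The admissible $\eta$ form an interval. It therefore suffices to check (A.1) at one admissible $\eta$, and to show that (A.1) implies the same conditions with strict inequalities.

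**Step 1**

Take $\eta=\mu\delta^3$. Given the branch, $1/U_s$ is a Cauchy variable with centre $1-\operatorname{Re}\zeta/x$ and width $|\operatorname{Im}\zeta|/x\ge\delta^3$. Every resolvent is bounded by $1/\eta$, so $|\zeta|/x\le2\delta^3$ when $D_s\le\sqrt x$.

Using (B.1), we find that $\mathbb P(|U_s-1|>\delta)\le C\delta^2$, that $v_s\le C\delta^3$ on $[-\epsilon,\epsilon]$, and that $v_s\ge c_0\delta^3$ on $[-2,-1]$. Since $\kappa\le1/40$, (A.1) holds.

**Step 2**

Assume (A.1) at some admissible $\eta$, so that Appendix A applies.

By (3.3), $|U_s-1|>\delta$ requires $|\Sigma_{s,D_s}|>\delta x/2$. Markov's inequality, (A.2) and (B.1) give

$$\mathbb P(|U_s-1|>\delta)\le C\delta^{10}+\frac{C\mu\eta}{\delta x}+\frac{4\sqrt x\,\mathbb E\min(|U_{\bar s}|,x)}{\delta x}\le C\delta^2.$$

Thus the first condition is strict.

Choose a cutoff with $\chi(y)\le y^{1-\lambda_s}$ for $y>0$, and with equality for $y\ge1-3\epsilon$. Then $\hat P_s(d)\ge c_0x^{1-\lambda_s}\chi(d/x)$ for all $d$. By (B.2) and part (a),

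$$v_s(y)\ge c_0x^{2-\lambda_s}\ge c_0x^{20\kappa-1}>2b\qquad(-2\le y\le-1).$$

Thus the third condition is strict.

For $d\ge(1-3\epsilon)x$ we also have $\hat P_s(d)\le Cx^{1-\lambda_s}\chi(d/x)$. These degrees therefore contribute at most $Cx^{2-\lambda_s}\le C\delta^{20}$ to (B.2).

For the second condition, it remains to bound $f_{s,d}(Y)$ for $d<(1-3\epsilon)x$ and $Y\ge(1-\epsilon)x$. Put $S=\sum_{i\le d}U_i$. We cover the probability space by four events and bound the density restricted to each.

1. *$S\le(1-2\epsilon)x$.* The term $\mu\eta\xi$ must be at least $\epsilon x$. The contribution is at most $C\mu\eta/x^2\le C\delta^3/x$.

2. *Some $|U_i|>\delta x$.* The density of $U_i$ in this range is at most $1/(\delta x^2)$. The contribution is at most $d/(\delta x^2)$.

3. *$S>(1-2\epsilon)x$ and $1/\epsilon<\max_i|U_i|\le\delta x$.* Put $X_j=\min(|U_j-1|,2\delta x)$. Since $S-d>\epsilon x$, there is an $i$ with $|U_i|>1/\epsilon$ and $\sum_{j\ne i}X_j\ge\epsilon x/2$. By (A.2), $\mathbb Ee^{X_j/(2\delta x)}\le1+C(\ln x)/x$. The condition on the sum thus has probability at most $x^Ce^{-\epsilon/(4\delta)}$. It is independent of $U_i$, whose density is at most 1 in the relevant range. After summing over $i$, the contribution is at most $x^{-2}$.

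4. *$S>(1-2\epsilon)x$ and all $|U_i|\le1/\epsilon$.* At least $\epsilon^2x/2$ of the variables satisfy $|U_i-1|>\delta$. Part (b), with $\sigma=\epsilon^2/2$, bounds the contribution by $x^{-2}$.

Inserting these bounds into (B.2) and using (B.1), we obtain

$$v_s(y)\le C\delta^{20}+C\delta^3+C\delta^{19}+2/x<\delta\qquad(|y|\le\epsilon).$$

This proves (A.1), and hence parts (a) and (b), for every admissible $\eta$.

**Step 3**

We turn to part (c). Keep $\mu$ fixed. For $\operatorname{Im}z>0$, let $U_s^z$ be conditionally Cauchy with parameter $\mu g_s(z)$. The function

$$\Phi(z)=\sum_s\mathbb E\min(|U_s^z-1|,x^3)$$

is nonnegative, bounded and harmonic, because $g_s$ is analytic. By (A.2), $\Phi(\mu+ih)\le C\delta\ln x$.

Write $\Phi$ as the Poisson integral of its boundary values. The part of the boundary function on $[\mu-2h,\mu+3h]$ has integral at most $Ch\delta\ln x$. The remaining part contributes at most $C\delta\ln x$ to $\Phi(\mu'+i\eta)$ for $\mu'\in[\mu,\mu+h]$ and $\eta\le h$. By the Hardy–Littlewood maximal inequality,

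$$\sup_{0<\eta\le h}\Phi(\mu'+i\eta)\le\sqrt\delta$$

for all $\mu'\in[\mu,\mu+h]$ outside a set of measure $O(h\sqrt\delta\ln x)$.

The variable of §3 at $z=\mu'+i\eta$ has the law of $(\mu'/\mu)U_s^z$. At every non-excluded $\mu'$, estimate (A.3) therefore holds for all $0<\eta\le h$. From now on all quantities are formed at such a point $\mu'$.

Suppose that the third condition of (A.1) holds at some $\eta\le h$. Let $\tilde f_{s,d}\le f_{s,d}$ be the density restricted to the event that at least $bx/4$ summands are marked. For $d\ge(1-4\epsilon)x$, the complementary event has probability at most $e^{-c_0bx}$. The Fourier transform of $\tilde f_{s,d}$ thus differs from that of $f_{s,d}$ by at most $e^{-c_0bx}$. It is also bounded by $|\sin(t/4)/(t/4)|^{bx/4}$, whose integral over $|t|\ge1$ is at most $x^{-2}$.

In Step 3 of Appendix A, the only property of $\phi$ used for $|t|\le1$ was (A.3). That argument now gives

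$$F_{s,\chi}(y)\ge\sum_d\chi(d/x)\tilde f_{s,d}(y)=\chi(y/x)+o(1).\tag{B.3}$$

As in Step 2, (B.3) makes the third condition of (A.1) strict. This condition holds at $\eta=h$, so by continuity it holds for all $0<\eta\le h$. Then (B.3) proves part (c).

## Appendix C

In this Appendix we prove Proposition 2. Let $\psi=1_J(\mathcal A)e_o$, where $e_o$ is the unit vector at the root. For a random real function $\varphi$ on the nodes, write $\|\varphi\|^2=\mathbb E\sum_v\varphi_v^2$.

If $H_v\ge0$ is determined by the unrooted tree and the node $v$, mass transport gives

$$\mathbb E\sum_vH_v\psi_v^2=\mathbb E[H_o\nu_o(J)].$$

In particular,

$$n:=\|\psi\|=\sqrt{\rho(J)},\qquad\|1_{\rm res}\psi\|=\sqrt{\rho_{\rm res}(J)},\qquad n_b:=\|\sqrt d\,1_{\rm bad}\psi\|=\sqrt{\rho_{\rm bad}(J)}.$$

Put $\Lambda_v=\max(1,\sqrt{d_v}/\mu)$. Then $\|\Lambda\psi\|<\infty$, since $\mathbb Ed_o<\infty$. As $J\subset[\mu,\mu+1]$, we also have $\|(\mathcal A-\mu)\psi\|\le n$.

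The good hubs and their private neighbours form disjoint stars. Let $\mathcal S$ be the adjacency operator of these stars, and put $\mathcal R=\mathcal A-\mathcal S$. Unless $v$ is a bad hub, its degree in $\mathcal R$ is at most $\sigma x\Lambda_v^2$. Define

$$w=\mu^{-1}\mathcal S\psi-\psi=\mu^{-1}\{(\mathcal A-\mu)\psi-\mathcal R\psi\}$$

away from the bad hubs, and $w=0$ at the bad hubs.

Split $(\mathcal R\psi)_v$ into the term from the parent of $v$ and the sum over its children. The parent terms have squared norm at most $\sigma x\|\Lambda\psi\|^2+n_b^2$. By the Cauchy–Schwarz inequality, the sums over children, divided by $\Lambda_v$ and taken away from the bad hubs, have squared norm at most $\sigma xn^2$. For $\mu\ge\sigma^{-1/2}$ it follows that

$$\Omega:=\|\Lambda^{-1}w\|+n_b\le3\sqrt\sigma\,\|\Lambda\psi\|+2n_b.\tag{C.1}$$

Consider a good hub $v$ with $k_v$ private neighbours. Put

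$$a_v=\frac{\sqrt{k_v}}\mu\le\Lambda_v,\qquad\psi_v'=\frac1{\sqrt{k_v}}\sum_l\psi_l,\qquad w_v'=\frac1{\sqrt{k_v}}\sum_lw_l,$$

where $l$ runs over these neighbours. Then

$$w_v=a_v\psi_v'-\psi_v,\qquad w_v'=a_v\psi_v-\psi_v',\qquad(a_v^2-1)\psi_v=w_v+a_vw_v'.\tag{C.2}$$

Let $\psi^\perp$ be the orthogonal projection of $\psi$ onto the functions which vanish at all hubs and have zero sum over the private neighbours of each good hub. The same projection of $w$ is $-\psi^\perp$. Since $\Lambda=1$ away from the hubs, $\|\psi^\perp\|\le\Omega$ and $\|w'\|\le\Omega$. Moreover,

$$n^2=\|1_{\rm good}\psi\|^2+\|\psi'\|^2+\|\psi^\perp\|^2+\|1_{\rm bad}\psi\|^2.\tag{C.3}$$

Let $V_0$ be the set of good hubs which are not resonant. On $V_0$ we have $|a_v^2-1|\ge\omega\Lambda_v^2/2$. By (C.2),

$$\|1_{V_0}\Lambda\psi\|\le4\Omega/\omega,\qquad\|1_{V_0}\psi'\|\le5\Omega/\omega.\tag{C.4}$$

Outside $V_0$ and the bad hubs, $\Lambda\le2$. Hence $\|\Lambda\psi\|\le2n+5\Omega/\omega$. Substituting this into (C.1), where $3\sqrt\sigma=\omega^2/10$, we obtain

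$$\Omega\le\omega^2n+4n_b.\tag{C.5}$$

Finally, let $V_1$ be the set of good resonant hubs. There $|a_v-1|\le2\omega$, so (C.2) gives

$$\|1_{V_1}(\psi'-\psi)\|\le2\omega n+\Omega.$$

The norms $\|1_{V_1}\psi\|$ and $\|1_{\rm res}\psi\|$ differ by at most $n_b$. Combining these bounds with (C.3), (C.4) and the triangle inequality yields

$$\big|n-\sqrt2\,\|1_{\rm res}\psi\|\big|\le C(\omega n+\Omega/\omega).$$

Together with (C.5), this proves (3.5).

## References

[1] R. Albert and A.-L. Barabási, Rev. Mod. Phys. **74** (2002) 47.

[2] S. N. Dorogovtsev, A. V. Goltsev, J. F. F. Mendes and A. N. Samukhin, Phys. Rev. E **68** (2003) 046109.

[3] G. J. Rodgers, K. Austin, B. Kahng and D. Kim, J. Phys. A **38** (2005) 9431.

[4] K.-I. Goh, B. Kahng and D. Kim, Phys. Rev. Lett. **87** (2001) 278701.

[5] T. Nagao, *Spectral density of complex networks with two species of nodes*, arXiv:1208.5153.

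[6] M. Mihail and C. Papadimitriou, *On the eigenvalue power law*, Proceedings of RANDOM 2002, 254.

[7] F. Chung, L. Lu and V. Vu, Proc. Natl. Acad. Sci. USA **100** (2003) 6313.

[8] T. Buc-d'Alché and A. Knowles, *Semilocalization for inhomogeneous random graphs*, arXiv:2604.11682.

[9] J. T. Chayes, L. Chayes, J. R. Franz, J. P. Sethna and S. A. Trugman, J. Phys. A **19** (1986) L1173.

[10] J. Salez, *Spectral atoms of unimodular random trees*, arXiv:1609.09374.

[11] C. Bordenave, A. Sen and B. Virág, *Mean quantum percolation*, arXiv:1308.3755.

[12] A. Arras and C. Bordenave, *Existence of absolutely continuous spectrum for Galton–Watson random trees*, arXiv:2105.10177.

[13] E. Bordiga, G. Cipolloni and M. Salvi, *Sharp threshold for the emergence of absolutely continuous spectrum in Galton–Watson trees*, arXiv:2612.26946.

[14] P. Lloyd, J. Phys. C **2** (1969) 1717.

[15] J. D. Miller and B. Derrida, J. Stat. Phys. **75** (1994) 357.

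[16] L. Erdős, B. Schlein and H.-T. Yau, Commun. Math. Phys. **287** (2009) 641.

[17] J. Alt, R. Ducatez and A. Knowles, Commun. Math. Phys. **388** (2021) 507.

[18] R. van der Hofstad, *Random Graphs and Complex Networks*, Vol. 2, Cambridge University Press, 2024.
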